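\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\gA}{\mathfrak{A}}
\newcommand{\gB}{\mathfrak{B}}
\newcommand{\CT}{\mathcal{C}^2}
\newcommand{\GC}{\mathcal{GC}^2}
\newcommand{\CDK}{\mathcal{C}^2\mathcal{DK}}
\newcommand{\PFD}{\mathrm{PFD}}
\newcommand{\Nom}{\mathrm{Nom}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Ack}{\textsc{Ackermann}}
\newcommand{\pa}{\mathsf{par}}
\newcommand{\nx}{\mathsf{nx}}
\newcommand{\cp}{\mathsf{cp}}
\newcommand{\pc}{\mathsf{pc}}
\newcommand{\sib}{\mathsf{sib}}
\newcommand{\bc}{\mathsf{bc}}
\newcommand{\st}{\mathsf{step}}
\newcommand{\su}{\mathsf{su}}
\newcommand{\pr}{\mathsf{pr}}

\title{Path-Functional Dependencies in the Unguarded\\ Two-Variable Fragment with Counting}
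\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We extend the two-variable fragment with counting by a database and by path-functional key dependencies of any arity, each of which may compare the members of two different classes. Satisfiability for this logic is \Ack-complete, and finite satisfiability is undecidable. If each dependency compares only members of a single class, finite satisfiability is decidable.
\end{abstract}

\section{Introduction}

A \emph{path-functional dependency} identifies an object by the values reached from it along certain sequences of functions. A university timetable, for instance, might be required to give each examination a room to itself for a whole day:
\begin{multline}\label{eq:ex}
\forall x\forall y\,\big(\mathrm{exam}(x)\wedge\mathrm{event}(y)\wedge \mathrm{room}(x)=\mathrm{room}(y)\wedge{}\\
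\mathrm{day}(\mathrm{slot}(x))=\mathrm{day}(\mathrm{slot}(y))\rightarrow x=y\big).
\end{multline}
This dependency is \emph{binary}, since it involves two paths. It compares the members of two classes, examinations and events, and it allows two lectures to use one room on one day. If the two classes coincide, we call the dependency \emph{symmetric}. All dependencies in this paper are \emph{key} dependencies: their conclusion is $x=y$.

Such constraints go back to Weddell~\cite{Wed89}. The two-class form~\eqref{eq:ex} is the one available in the description logics of Toman and Weddell~\cite{TW05,TW08}. Those logics also admit conclusions other than $x=y$, which make reasoning undecidable in the presence of inverse functions~\cite{TW05}, or over finite models~\cite{TW14}. Related identification constraints are studied in~\cite{CDL01,CDL08}, and keys with values in a concrete domain in~\cite{LAHS05}.

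Kourtis and Pratt-Hartmann~\cite{KPH17} added unary and binary dependencies, ranging over the whole domain and hence symmetric, to the guarded two-variable fragment with counting, $\GC$. They showed that satisfiability and finite satisfiability remain \textsc{ExpTime}-complete, even with a database. Their argument rests on removing short cycles from a model by making many copies of its elements. It does not survive the addition of the single unguarded sentence
\[
\Nom \;:=\; \exists_{=1}x\,o(x),
\]
which declares $o$ to be a \emph{nominal}. Yet the unguarded fragment, $\CT$, is decidable, with both problems \textsc{NExpTime}-complete~\cite{PH05}, and it contains the description logic $\mathcal{ALCHOIQ}$ at the heart of the ontology language OWL. Can path-functional dependencies be added to $\CT$ itself?

We answer this question. Write $\CDK$ for $\CT$ with a database and dependencies of arbitrary arity. We prove the following.
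\begin{enumerate}
\item Finite satisfiability for $\CDK$ is undecidable (Theorem~\ref{thm:undec}). This holds already for $\GC$ with $\Nom$ and ten fixed binary dependencies, whose paths have length at most two and whose functions have no fixed points.
\item Satisfiability for $\CDK$ is decidable, and is \Ack-complete (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular, it has no primitive recursive decision procedure.
\item Finite satisfiability is decidable, and is in \Ack, if all dependencies are symmetric (Theorem~\ref{thm:sym}).
\end{enumerate}
Thus, for the dependencies of~\cite{KPH17}, both problems stay decidable when guardedness and the bound on arity are dropped. We do not determine their exact complexity in that case, since both of our lower bounds use two-class dependencies. The lower bound in (2) also uses functions with fixed points, which are permitted in~\cite{TW05,TW08} but not in~\cite{KPH17}. With such functions, both lower bounds hold for $\GC$ with $\Nom$ and just one binary dependency.

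The work closest in method is that of Rudolph and Glimm~\cite{RG10} on conjunctive queries in the presence of nominals, inverses and counting. They observed that infinitely many elements can be forced to behave like nominals, and showed how to keep only finitely many by replacing parts of an unravelled model. We adopt that strategy. Their argument gives no complexity bound, and treats neither keys nor finite models. We also use the messages and counting equations of Pratt-Hartmann~\cite{PH05,PH07}. Forbidden patterns were combined with nominals to force large structures by Glimm, Kazakov and Lutz~\cite{GKL11}.

Section~\ref{sec:undec} proves undecidability, using a pigeonhole argument to fill a grid one row at a time. Section~\ref{sec:hubs} shows how to select, in any model, a bounded set of elements, called hubs, that are not to be copied. Sections~\ref{sec:cert} and~\ref{sec:fin} rebuild the model around its hubs, first as a forest and then as a finite graph with few short cycles. Section~\ref{sec:lower} gives the Ackermannian lower bound.

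\section{Preliminaries}

\subsection{The logics $\CT$, $\GC$ and $\CDK$}

The logic $\CT$ is first-order logic with equality, unary and binary predicates, the variables $x$ and $y$, and the counting quantifiers $\exists_{\leq C}$, $\exists_{\geq C}$, $\exists_{=C}$, with $C$ in binary. In its fragment $\GC$, every counting quantifier, and every quantifier applied to a formula with two free variables, must be relativized by an atom containing both variables; see~\cite{KPH17}. A \emph{database} is a finite set of ground literals.

Some binary predicates are designated \emph{key predicates}, and are interpreted as total functions. If $\bar f=f_1\cdots f_k$ is a word of key predicates, $a\cdot\bar f$ is the result of applying $f_1,\dots,f_k$, in that order, to $a$. The sequence $a,\ a\cdot f_1,\ \dots,\ a\cdot\bar f$ is the \emph{$\bar f$-walk} from $a$. A \emph{dependency} is an expression
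\begin{equation}\label{eq:dep}
\PFD_{p,q}[\bar f_1,\dots,\bar f_n]\qquad(n\geq1),
\end{equation}
where $p$ and $q$ are unary predicates. Elements $a,b$ \emph{violate} it if $a\neq b$, $a$ satisfies $p$, $b$ satisfies $q$, and $a\cdot\bar f_i=b\cdot\bar f_i$ for all $i$. It holds in a structure if no pair violates it. It is \emph{binary} if $n=2$, and \emph{symmetric} if $p=q$. We omit the subscripts when $p=q$ is true of all elements.

A sentence of $\CDK$ has the form $\psi\wedge\Delta\wedge K$, where $\psi$ is a $\CT$-sentence, $\Delta$ a database and $K$ a finite set of dependencies. Constants can be simulated in $\CT$ by nominals, with or without the unique names assumption. We therefore absorb $\Delta$ into $\psi$ from now on.

We identify unary predicates with their extensions where convenient. The following statements about key predicates are all expressible in $\GC$: that $f$ maps $p$ into $q$, or does so injectively or surjectively; that $f$ fixes every element of $p$; and that $f$ and $g$ agree on $p$, or are mutually inverse between $p$ and $q$. So is the property of an element $a$ that $a\cdot\bar f$ satisfies $q$.

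\subsection{Ackermannian bounds}

Let $F_0(x)=x+1$, $F_{d+1}(x)=F_d^{\,x+1}(x)$ and $F_\omega(x)=F_{x+1}(x)$, where superscripts denote iteration. A quantity is \emph{Ackermannian} in $s$ if it is at most $F_\omega(P(s))$ for a fixed primitive recursive function $P$. The class \Ack{} consists of the problems decidable in Ackermannian time, and hardness refers to primitive recursive reductions. We need three standard facts~\cite{Sch16}. Every primitive recursive function is bounded on the positive integers by some $F_c$. A primitive recursive function of an Ackermannian quantity is Ackermannian. Finally, halting is \Ack-complete for deterministic counter machines $\mathcal M$ whose counters, initially zero, never exceed $F_\omega(|\mathcal M|)$.

\subsection{Normal form and messages}

\begin{lem}[{\cite{PH05}; \cite[Lemma 1]{PH09}}]\label{lem:nf}
From a $\CT$-sentence $\psi$ one can compute, in polynomial time, a sentence
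\begin{equation}\label{eq:nf}
\varphi\;:=\;\forall x\forall y\,(\beta\vee x=y)\wedge\bigwedge_{h=1}^{m}\forall x\,\exists_{=C_h}y\,(r_h(x,y)\wedge x\neq y),
\end{equation}
with $\beta$ free of quantifiers and equality and all $C_h$ positive, such that $\varphi$ entails $\psi$, and every model of $\psi$ with more than $\max_h C_h$ elements expands to a model of $\varphi$.
\end{lem}

Smaller models can be found by exhaustive search, so for upper bounds it suffices to consider $\varphi\wedge K$. We say that $a$ \emph{sends a message} to $b\neq a$, or that $b$ is a \emph{recipient} of $a$, if $r_h(a,b)$ holds for some $h$.

We make two harmless assumptions. First, $\varphi$ entails that every key predicate is a total function; it suffices to say so in $\psi$. Second, if $f$ is a key predicate and $a\cdot f\neq a$, then $a$ sends a message to $a\cdot f$. For this, add a fresh $r_h$ with $C_h=1$, and conjoin $f(x,y)\rightarrow r_h(x,y)$ to $\beta$.

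In Sections~\ref{sec:hubs}--\ref{sec:fin} we fix $\varphi\wedge K$. We write $s$ for its size and $\ell$ for the total length of the words in $K$, and we put
\[
M=C_1+\dots+C_m,\qquad D=2\ell+2 .
\]
An element of a model has at most $M$ recipients. The walks belonging to one dependency, taken from two elements, visit at most $D$ elements altogether.

The \emph{1-type} of $a$ is the set of equality-free literals in $x$ that it satisfies. The \emph{2-type} $\tp(a,b)$ of distinct elements is defined likewise. A 2-type is \emph{silent} if it involves no message in either direction. An element of a model of $\varphi$ is a \emph{king} if its 1-type is realized fewer than $4M+2$ times.

\begin{lem}\label{lem:silent}
In a model of $\varphi$, if $\pi$ and $\pi'$ are 1-types of elements that are not kings, then some pair of elements with 1-types $\pi$ and $\pi'$ has a silent 2-type.
\end{lem}
\begin{proof}
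Take disjoint sets of $2M+1$ elements of types $\pi$ and $\pi'$ respectively. They form $(2M+1)^2$ pairs, and send at most $2M(2M+1)$ messages.
\end{proof}

\section{Undecidability of Finite Satisfiability}\label{sec:undec}

A \emph{tiling system} is a finite set of tiles with horizontal and vertical compatibility relations. It is undecidable whether a tiling system admits a tiling of $\mathbb Z^2$ that is periodic in both directions~\cite{GK72}. To encode this problem we must make certain walks end in the same place, whereas a dependency can only forbid them to do so. We shall therefore forbid every \emph{wrong} endpoint. This requires a supply of elements representing pairs of distinct points, and finiteness will provide it.

Fix a tiling system. We use unary predicates $Z$ (the \emph{points}), $E_0$, $E_1$ (two sorts of \emph{pairs}) and $B_0$, $B_1$. Let $\psi$ be a $\GC$-sentence stating the following, for $i=0,1$.
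\begin{enumerate}
\item[(G1)] $Z$, $E_0$ and $E_1$ are disjoint, and $o\subseteq Z$. The key predicates $\su$ and $\pr$ are mutually inverse permutations of $Z$.
\item[(G2)] $f$ and $g$ map $E_i$ into $Z$, while $h$ and $v$ map $E_i$ injectively into itself.
\item[(G3)] $B_i(x)\leftrightarrow E_i(x)\wedge\neg\exists y\,(f(x,y)\wedge g(x,y))$.
\item[(G4)] Every point is $e\cdot f$ for some $e\in E_i$ such that $e\cdot g$ satisfies $o$.
\item[(G5)] Every $e\in E_0$ carries exactly one tile, compatible horizontally with that of $e\cdot h$ and vertically with that of $e\cdot v$.
\end{enumerate}
Call $e\cdot f$ and $e\cdot g$ the \emph{coordinates} of $e$. The dependencies $\PFD_{E_i,E_i}[f,g]$ say that a pair is determined by its sort and coordinates.

A \emph{rule} is one of the four triples
\[
(\mu,c,t)\in\{(h,f,\su),\ (h,g,\su),\ (v,f,\pr),\ (v,g,\su)\}.
\]
Its intended meaning is that $e\cdot\mu c=e\cdot ct$: the move $\mu$ changes the coordinate $c$ by $t$. For each rule and each $i$, take fresh key predicates $u_1,u_2,u_3$, and let $\psi$ also state:
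\begin{enumerate}
\item[(G6)] On $E_i$, the functions $u_1,u_2,u_3$ agree with $c,\mu,c$ respectively. On $E_{1-i}$, the functions $u_1,u_2$ agree with $g,f$. On $Z$, the function $u_3$ agrees with $t$.
\end{enumerate}
Since $E_i$ and $B_{1-i}$ are disjoint, the dependency $\PFD_{E_i,B_{1-i}}[u_1,\,u_2u_3]$ then says:
\begin{equation}\label{eq:block}
\text{no $e\in E_i$ and $d\in B_{1-i}$ satisfy both}\quad e\cdot c=d\cdot g\quad\text{and}\quad e\cdot\mu c=d\cdot ft .
\end{equation}
Let $K_0$ consist of these eight dependencies and the previous two. It does not depend on the tiling system.

In a model of $\Nom\wedge\psi\wedge K_0$, call a point $b$ \emph{full} if, for each $i$ and each point $z$, some element of $E_i$ has coordinates $(z,b)$. By (G4), the point satisfying $o$ is full.

\begin{lem}\label{lem:rule}
If $(\mu,c,t)$ is a rule, $e\in E_i$, and $e\cdot c$ is full, then $e\cdot\mu c=e\cdot ct$.
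\end{lem}
\begin{proof}
Since $t$ permutes $Z$, we have $e\cdot\mu c=z\cdot t$ for some point $z$. Take $d\in E_{1-i}$ with coordinates $(z,e\cdot c)$. By~\eqref{eq:block}, $d\notin B_{1-i}$. Hence $z=e\cdot c$.
\end{proof}

\begin{lem}\label{lem:row}
In a finite model, if $b$ is full, so is $b\cdot\su$.
\end{lem}
\begin{proof}
There are $|Z|$ elements of $E_i$ with second coordinate $b$. Their images under $h$ are distinct, and have second coordinate $b\cdot\su$ by Lemma~\ref{lem:rule}. By $\PFD_{E_i,E_i}[f,g]$, the first coordinates of these images are distinct. As $Z$ is finite, they exhaust $Z$.
\end{proof}

\begin{thm}\label{thm:undec}
Finite satisfiability is undecidable for sentences $\Nom\wedge\psi\wedge K_0$ with $\psi$ in $\GC$. This remains so if key predicates are required to have no fixed points.
\end{thm}
\begin{proof}
Suppose the sentence constructed above has a finite model. Let $O$ be the orbit under $\su$ of the point satisfying $o$. It is closed under $\pr$, and all its points are full by Lemma~\ref{lem:row}. Thus the elements of $E_0$ with both coordinates in $O$ correspond bijectively to $O\times O$. By Lemma~\ref{lem:rule}, $h$ and $v$ act on them as $(\su,\su)$ and $(\pr,\su)$. These are commuting permutations of a finite set. Fixing one such element $e$, and giving $(j,k)$ the tile of $e\cdot h^jv^k$, we obtain a periodic tiling.

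Conversely, let $\theta$ be a tiling with period $n$ in both directions. Let $Z=\mathbb Z_{2n}$, with $o=\{0\}$ and with $\su$ and $\pr$ adding and subtracting 1. Let $E_0$ and $E_1$ be copies of $Z\times Z$, with $f,g$ the projections and with $h,v$ obeying the rules. Give $(x,y)\in E_0$ the tile
\[
\theta\big(\lfloor (x+y)/2\rfloor,\ \lfloor (y-x)/2\rfloor\big).
\]
This is well defined, and (G5) holds. Interpret the $B_i$ and the auxiliary key predicates by (G3) and (G6). No function has acquired a fixed point, and we choose the remaining values so as to create none. If $e$ and $d$ satisfied both equations of~\eqref{eq:block}, then $d\cdot gt=e\cdot ct=e\cdot\mu c=d\cdot ft$. This gives $d\cdot f=d\cdot g$, contrary to $d\in B_{1-i}$. So $K_0$ holds.
\end{proof}

The two-class dependencies can be traded for a query, leaving one dependency of exactly the kind considered in~\cite{KPH17}.

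\begin{cor}
There is a fixed union $Q$ of conjunctive queries for which it is undecidable, given a $\GC$-sentence $\psi$, whether $Q$ holds in all finite models of $\Nom\wedge\psi\wedge\PFD[f,g]$.
\end{cor}
\begin{proof}
Use one sort of pairs, omit (G6), and let $Q$ assert that~\eqref{eq:block} fails for some rule. The same proof applies. In the model built from a tiling, let $f$ and $g$ both send the point $z$ to the pair $(z,z)$, so that $\PFD[f,g]$ holds on the whole domain.
\end{proof}

\section{Choosing the Hubs}\label{sec:hubs}

We turn to the upper bounds. Let $\gA\models\varphi\wedge K$. If a set $X\subseteq A$ is not to be copied, neither can the elements that it determines. Put $\cl_0(X)=X$, and obtain $\cl_{j+1}(X)$ from $\cl_j(X)$ by adding
\begin{itemize}
\item all recipients of elements of $\cl_j(X)$; and
\item for each dependency~\eqref{eq:dep} in $K$, every $a$ that satisfies \emph{both} $p$ and $q$ and has $a\cdot\bar f_i\in\cl_j(X)$ for all $i$.
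\end{itemize}
An element of the second kind is determined by the dependency and the values $a\cdot\bar f_i$. Hence
\[
|\cl_{j+1}(X)|\leq (M+1)\,|\cl_j(X)|+s\,|\cl_j(X)|^{s},
\]
and $|\cl_D(X)|$ is bounded by an elementary function of $|X|+s$. The chain of sets $\cl_j(X)$ need not stabilize, however. We shall instead find a set whose closure the rest of the model can avoid.

Number the recipients of each element $a$ by distinct \emph{ports} from $\{1,\dots,M\}$. Write $a[i]$ for the recipient at port $i$, and extend this to words of ports by $a[\epsilon]=a$ and $a[wi]=a[w][i]$. If $a[ij]=a$, we call $j$ the \emph{return port} of $i$ at $a$. The \emph{star} of $a$ records its 1-type, the ports it uses, and, for each such port $i$, the 2-type $\tp(a,a[i])$ and the return port, if any. Write $a\sim_j b$ if, for every word $w$ of length at most $j$, either $a[w]$ and $b[w]$ are both undefined, or they have the same star.

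Given a set $N\subseteq A$, whose members we call \emph{hubs}, define
\[
a\sqsubseteq_j b\quad\text{iff}\quad a\sim_j b,\ \text{ and }\ a[w]=b[w]\text{ whenever }|w|\leq j\text{ and }b[w]\in N .
\]
Thus $b$ resembles $a$, and sees a hub only where $a$ sees that same hub. It may see fewer hubs than $a$ does. The relation $\sqsubseteq_j$ is transitive, and $a\sqsubseteq_{j+1}b$ implies $a[i]\sqsubseteq_j b[i]$ for every port $i$ in use.

Let $N_0$ consist of the kings and one further, arbitrarily chosen, element.

\begin{lem}\label{lem:hubs}
Fix a primitive recursive function $G$. Suppose that to every finite $N$ with $N_0\subseteq N\subseteq A$ there is assigned a set $N^+$ with $N\subseteq N^+\subseteq A$ and $|N^+|\leq G(|N|+s)$. Then there exist a set of hubs $N\supseteq N_0$ and a map $a\mapsto a^*$ on $A$ such that:
\begin{enumerate}
\item[(i)] $a\sqsubseteq_D a^*$ for all $a$;
\item[(ii)] no element $a^*[w]$ with $|w|\leq D$ lies in $N^+\setminus N$;
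\item[(iii)] $|N|$ and the number of distinct elements $a^*$ are Ackermannian in $s$, with a bound depending only on $G$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $N_{j+1}=N_j^+$. For a $\sim_D$-class $S$, let $W_S$ be the set of words of length at most $D$ that are defined on its members. Then $|W_S|\leq k$, where $k=(M+1)^D$. A \emph{description} is a pair $(S,t)$, where $t$ is a partial map from $W_S$ to $A$. An element $a$ \emph{matches} it if $a\in S$ and $a[w]=t(w)$ for all $w$ in the domain of $t$.

We construct sets $T_j$ of descriptions with values in $N_j$, such that every element matches some member of $T_j$. Let $T_0$ consist of all pairs $(S,\emptyset)$. Call $(S,t)\in T_j$ \emph{good at stage $j$} if it has a \emph{witness}: a matching element $b$ such that $b[w]\notin N_{j+1}$ for all $w\in W_S$ outside the domain of $t$.

If some member of $T_j$ is not good, form $T_{j+1}$ by replacing that member with all its extensions by one further word, with the new value in $N_{j+1}$. An element matching the discarded description is not a witness for it, and so matches one of the extensions.

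If all members of $T_j$ are good, stop, and put $N=N_j$. Fix a witness for each member, and let $a^*$ be the witness for a member $(S,t)$ that $a$ matches. If $w$ is in the domain of $t$, then $a^*[w]=a[w]\in N$. For any other $w\in W_S$ we have $a^*[w]\notin N^+$. This gives (i) and (ii).

It remains to bound the number of stages. This is an instance of a familiar estimate for controlled sequences (cf.~\cite{FFSS11}), which we give directly. Let $v_j\in\mathbb N^{k+1}$ list the numbers of members of $T_j$ with domains of size $0,\dots,k$. These vectors strictly decrease in the lexicographic order. Both $|N_j|$ and the number of descriptions with values in $N_j$ are bounded by a primitive recursive function of $j+s$. So all entries of $v_j$ are less than $F_c(j+s)$, for some $c$ depending only on $G$.

We claim that, if $v_j,\dots,v_{j'-1}$ differ only in their last $d$ coordinates, then $j'+s\leq F_{c+2d}(j+s)$. For $d=0$ there is at most one vector, and the claim holds. For $d+1$, put $x=j+s$ and $e=c+2d$. The first of the last $d+1$ coordinates never increases, so the sequence splits into at most $F_c(x)$ runs to which the inductive hypothesis applies. Hence
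\[
j'+s\;\leq\;F_e^{\,F_c(x)}(x)\;\leq\;F_{e+1}(F_c(x))\;\leq\;F_{e+1}(F_{e+1}(x))\;\leq\;F_{e+2}(x).
\]
The process therefore stops within $F_{c+2k+2}(s)$ stages. Since $k$ is elementary in $s$, (iii) follows.
\end{proof}

We note one consequence. If $a^*$ is a hub, then $a=a^*$ by (i). Together with (ii), this gives
\begin{equation}\label{eq:out}
a\notin N\quad\Longrightarrow\quad a^*\notin N^+ .
\end{equation}

\section{Obtaining a Model from a Certificate}\label{sec:cert}

Consider a finite structure $\gA$ in which key predicates are \emph{partial} functions, and in which the recipients of each element are numbered by distinct ports from $\{1,\dots,M\}$. Suppose we are also given a \emph{rank} function $\rho:A\to\{0,\dots,D+1\}$ and a set $R\subseteq A$. The hubs are now the elements of rank 0. The elements of rank at most $D$ form the \emph{core}, and the others are \emph{high}. We call these data a \emph{certificate} if the following hold.
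\begin{enumerate}
\item[(C1)] $\gA\models\forall x\forall y(\beta\vee x=y)$, and no dependency in $K$ is violated by two elements on which all its words are defined.
\item[(C2)] If $a$ sends a message to $b$, then $\rho(b)\leq\rho(a)+1$.
\item[(C3)] For each dependency~\eqref{eq:dep} in $K$, if $a$ satisfies $p$ and $q$ and all $a\cdot\bar f_i$ are defined, then $\rho(a)\leq1+\max_i\rho(a\cdot\bar f_i)$.
\item[(C4)] Any two 1-types of non-hubs, equal or not, are the endpoints of a silent 2-type satisfying $\beta(x,y)\wedge\beta(y,x)$.
\item[(C5)] There is a hub. Every element of the core or of $R$ satisfies the counting conditions of~\eqref{eq:nf}. Every element of $R$ is high, and each of its recipients is a hub or is high.
\item[(C6)] For every high recipient $a$ of an element of the core or of $R$, there is $a^*\in R$ with $a\sqsubseteq_D a^*$.
\end{enumerate}

\begin{lem}\label{lem:complete}
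If $\varphi\wedge K$ is satisfiable, it has a certificate of size Ackermannian in $s$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:hubs} to a model, with $N^+=\cl_D(N)$. Let $\rho(a)$ be the least $j\leq D$ such that $a\in\cl_j(N)$, or $D+1$ if there is none. Let $R=\{a^*\mid a\text{ is high}\}$. Restrict the model, with its port numbers, to the elements $c[w]$ such that $c\in N^+\cup R$ and $|w|\leq D+2$.

Conditions (C1)--(C3) are inherited from the model, and (C4) follows from Lemma~\ref{lem:silent}. Every $c[w]$ with $|w|\leq D+1$ retains all its recipients, and hence its star. So (C5) and (C6) follow from Lemma~\ref{lem:hubs} and~\eqref{eq:out}.
\end{proof}

For the converse, fix a certificate, and a choice of the elements $a^*$ in (C6). We build a structure $\gB$ by attaching trees to the core. The new elements are called \emph{nodes}. Each element $x$ of $\gB$ has a \emph{label} $\lambda(x)\in A$, and each core element is its own label.

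Let $y$ be a core element or a node already constructed. Let $i$ be a port such that $\lambda(y)[i]$ is high, other than the parent port of $y$, if $y$ has one. Create a \emph{child} $x$ of $y$ at port $i$, and put
\[
\nu(x)=\lambda(y)[i],\qquad\lambda(x)=\nu(x)^* .
\]
If $i$ has a return port $j$ at $\lambda(y)$, then $j$ is the \emph{parent port} of $x$. By (C2), hubs have no children.

On the core, $\gB$ agrees with $\gA$. Each node has the 1-type of its label. If $x$ is a child of $y$, and $c$ is a hub, put
\[
\tp^{\gB}(y,x)=\tp^{\gA}(\lambda(y),\nu(x)),\qquad \tp^{\gB}(x,c)=\tp^{\gA}(\lambda(x),c).
\]
These assignments respect the 1-types, since $\nu(x)$ and $\lambda(x)$ have the same star. All remaining pairs consist of non-hubs, and receive silent 2-types by (C4).

\begin{lem}\label{lem:phi}
$\gB\models\varphi$.
\end{lem}
\begin{proof}
Every 2-type used satisfies $\beta$ in both directions. By (C5), it suffices to show that the messages sent by each element correspond bijectively, with the same 2-types, to those sent by its label.

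By (C2), no hub sends a message to a high element, and hence none sends a message to a node. So a core element keeps its recipients in the core, has each high recipient replaced by a child, and sends no other messages.

Now let $x$ be a node. It sends a message to its parent exactly when it has a parent port $j$. In that case, the message has the type of the one sent by $\lambda(x)$ at port $j$. Moreover, $\lambda(x)[j]$ then sends a message to the high element $\lambda(x)$, and so is not a hub. Every other port of $\lambda(x)$ leads either to a hub, to which $x$ sends the same message, or to a high element, for which $x$ has a child.
\end{proof}

\begin{lem}\label{lem:K}
$\gB\models K$.
\end{lem}
\begin{proof}
Suppose that $a,b$ violate~\eqref{eq:dep} in $\gB$. Let $W$ be the set of elements on the $\bar f_i$-walks from $a$ and $b$, so that $|W|\leq D$. We define a map $\eta:W\to A$, taking it to be the identity on core elements.

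Divide the nodes in $W$ into components under the parent--child relation. Each component has a topmost node $t$. If $x$ is reached from $t$ within this component by descending along the word of ports $w$, put $\eta(x)=\nu(t)[w]$. By induction on $w$, this element exists, and
\[
\eta(x)\sqsubseteq_{D-|w|}\lambda(x).
\]
Indeed, $\nu(t)\sqsubseteq_D\lambda(t)$; and if $x'$ is the child of $x$ at port $i$, then $\eta(x)[i]\sqsubseteq_{D-|w|-1}\lambda(x)[i]\sqsubseteq_D\lambda(x')$. Since $|w|<D$, we have $\eta(x)\sqsubseteq_1\lambda(x)$ throughout $W$. Also, $\eta(x)=\eta(y)[i]$ whenever $x,y\in W$ and $x$ is the child of $y$ at port $i$, including when $y$ is in the core. This yields two facts.
\begin{enumerate}
\item[(a)] The map $\eta$ preserves 1-types, and takes each message within $W$ to a message of the same 2-type. For a parent and child, this holds because $\eta(y)$ and $\lambda(y)$ have the same star. For a message from a node $x$ to a hub, it holds because $\eta(x)\sqsubseteq_1\lambda(x)$.
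\item[(b)] For $d\in W$, the map $\eta$ is injective on the parent and children of $d$ that lie in $W$. The children go to elements $\eta(d)[j]$ for distinct ports $j$. If the parent $y$ goes to $\eta(d)[j]$, then $j$ is the corresponding return port at $\eta(y)$, and hence at $\lambda(y)$. So $j$ is the parent port of $d$, and carries no child.
\end{enumerate}
By (a), $\eta$ takes the walks from $a$ and $b$ to walks in $\gA$. By (C1), therefore, $\eta(a)=\eta(b)$. Call this element $a_0$. It satisfies both $p$ and $q$.

Fix $i$. The $\bar f_i$-walks from $a$ and $b$ begin apart and end together. So at some step they move from distinct elements $u,v$ to a common element $d$. Both walks have the same image, whence $\eta(u)=\eta(v)$. By (a), neither of $u,v$ sends a message to the other. Thus both differ from $d$, and both send messages to it. They are not both in the core; say $u$ is a node.

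We claim that $d$ is a hub. If not, $u$ is the parent or a child of $d$. The same is true of $v$, contradicting (b), unless $v$ and $d$ are both in the core. But in that case $u$ is a child of $d$, so $\eta(u)=\nu(u)$ is high, while $\eta(v)=v$ is not. This proves the claim.

Hence every $\bar f_i$-walk from $a_0$ meets a hub, and by (C2) it ends at rank at most $\ell$. By (C3), $\rho(a_0)\leq\ell+1$. Every element of $\eta(W)$ lies on one of these walks, and so has rank at most $2\ell+1$. But the topmost node $t$ of any component has the high image $\nu(t)$. So $W$ contains no nodes, and $a=\eta(a)=\eta(b)=b$, a contradiction.
\end{proof}

\begin{thm}\label{thm:upper}
The satisfiability problem for $\CDK$ is in \Ack.
\end{thm}
\begin{proof}
Search for the small models not covered by Lemma~\ref{lem:nf}, and then for a certificate within the bound of Lemma~\ref{lem:complete}. By Lemmas~\ref{lem:complete}--\ref{lem:K}, one of the searches succeeds exactly when the input is satisfiable. The time taken is elementary in $s$ and that bound.
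\end{proof}

\section{Finite Models for Symmetric Dependencies}\label{sec:fin}

Throughout this section, all dependencies in $K$ are symmetric, and $\gA$ is a finite model of $\varphi\wedge K$. We construct a finite model of Ackermannian size. The idea is to distinguish the messages that must be counted from those that can be redirected freely.

\subsection{Rigid edges and their equations}

Let $N_0\subseteq N\subseteq A$, and call $\cl_D(N)$ the \emph{core}. Two non-hubs are joined by an \emph{edge} if one sends a message to the other. The edge is \emph{loose}, and directed from $u$ to $y$, if
\begin{equation}\label{eq:loose}
u\text{ sends a message to }y\quad\text{and}\quad u\notin\cl_D(N\cup\{y\}).
\end{equation}
In that case, $y$ sends no message to $u$. All other edges are \emph{rigid}. In particular, an edge along which a core element sends a message is rigid.

All neighbours of $y$ along rigid edges lie in $\cl_D(N\cup\{y\})$, so their number is elementary in $|N|+s$. Give those that are not recipients of $y$ the \emph{new} port numbers $M+1,M+2,\dots$. A rigid edge now has a port at each end. Mark one end of each rigid edge, arbitrarily.

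The \emph{extended star} of $a$ consists of its star and the following further data. For each port, old or new, it gives the 2-type and the return port, old or new. It says whether the port leads to a hub, along a loose edge, or along a rigid edge, and in the last case whether this end is marked. Finally, if $a$ is in the core, it names $a$. Define $\equiv_j$ like $\sim_j$, but with extended stars and all ports. Since hubs are named, $a\equiv_jb$ implies $a\sqsubseteq_jb$.

A \emph{colour} is a $\equiv_{D+1}$-class of non-hubs. A \emph{half-edge} is a non-hub $a$ together with a port $i$ on a rigid edge. Its \emph{kind} is the tuple $(i,j,S,S')$, where $j$ is the return port and $S,S'$ are the $\equiv_D$-classes of $a$ and $a[i]$. The other half of this edge has the \emph{opposite} kind $(j,i,S',S)$. Because of the marks, no kind is its own opposite. The colour of $a$ determines the kinds of its half-edges.

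Take a variable $x_\gamma$ for each colour $\gamma$. Let $\mathcal E$ be the system containing, for each kind, the equation
\[
\sum\{x_\gamma\mid\gamma\text{ has a half-edge of this kind}\}=\sum\{x_\gamma\mid\gamma\text{ has one of the opposite kind}\}.
\]
Its size is elementary in $|N|+s$. It has the solution $x_\gamma=|\gamma|$, in which the colours of core elements take the value 1. Call a non-negative solution \emph{pure} if it vanishes on the colours of core elements. Call a colour \emph{free} if some pure solution is positive on it. Let $N^+$ consist of $N$ and all elements whose colours are not free. It includes the core.

\begin{lem}\label{lem:plus}
$|N^+|$ is bounded by an elementary function of $|N|+s$.
\end{lem}
\begin{proof}
Consider the polyhedron of non-negative real solutions of $\mathcal E$ that take the value 1 on the colours of core elements. Each of its points is a convex combination of its vertices plus a pure solution~\cite[Ch.~8]{Schr86}. By Cramer's rule, the coordinates of the vertices are bounded by an elementary function of the size of $\mathcal E$. Pure solutions vanish on colours that are not free. So the same bound applies to $|\gamma|$ for each such colour $\gamma$.
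\end{proof}

We may therefore apply Lemma~\ref{lem:hubs}, and we fix the resulting set $N$ from now on. By~\eqref{eq:out}, for every non-hub $y$, the colour of $y^*$ is free.

\subsection{Assembling the model}

A \emph{network} is a finite multigraph in which each vertex $x$ has a label $\lambda(x)\in A\setminus N$, and inherits the ports and half-edges of that label. Its edges are as follows.
\begin{itemize}
\item The half-edges are matched in pairs of opposite kinds, forming rigid edges. Thus, if such an edge leads from port $i$ of $x$ to $x'$, then $\lambda(x)[i]\equiv_D\lambda(x')$.
\item From each loose port $i$ of $x$, a loose edge leads to a vertex $x'$ with $\lambda(x)[i]\sqsubseteq_D\lambda(x')$.
\end{itemize}
We build a network in three steps. We use the fact that a system of linear equations with integer coefficients, if solvable over $\mathbb N$, has a solution bounded by an elementary function of its size~\cite{Pap81}.

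\medskip\noindent\textbf{Step 1} (A network without short cycles).
The sum of pure solutions is pure, so there is a pure solution over $\mathbb N$, of elementary size, that is positive on every free colour. Take the indicated number of vertices with labels of each colour, and match their half-edges, as $\mathcal E$ permits. Direct each loose port $i$ of $x$ to a vertex whose label has the colour of $(\lambda(x)[i])^*$. This gives a network $H_0$, possibly empty.

We pass to a cover of $H_0$ by a standard construction (cf.~\cite{Ott04}). Orient the edges, and let $\Omega$ be the set of reduced words of length at most $D$ in the free group on the edges. Right multiplication by an edge $e$ is a partial injection on $\Omega$; extend it to a permutation $\pi_e$. Let $\Gamma$ be the group generated by these permutations. The network $H$ has vertices $(x,\alpha)$ for $\alpha\in\Gamma$, labelled as $x$ is. For each edge $e$ from $x$ to $x'$, it has an edge from $(x,\alpha)$ to $(x',\alpha\pi_e)$ with the same ports. A non-empty reduced word of length at most $D$ moves the empty word, and so is non-trivial in $\Gamma$. Hence $H$ has no cycles of length at most $D$, and in particular no loops or parallel edges.

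\medskip\noindent\textbf{Step 2} (The base).
Choose a solution of $\mathcal E$ over $\mathbb N$, of elementary size, with $x_\gamma=|\gamma|$ for all colours that are not free. This is possible by Lemma~\ref{lem:plus}. The \emph{base} consists of the elements of $N^+\setminus N$, labelled by themselves, and $x_\gamma$ new vertices of each free colour $\gamma$.

Call a kind \emph{free} if it occurs in $H$, or equivalently, if some free colour has a half-edge of that kind. A kind is free exactly when its opposite is. So a rigid edge of $\gA$ whose kinds are not free has both ends in $N^+\setminus N$. Retain all these edges in the base. They include every rigid edge at a core element, since the kind names that element. The unmatched half-edges of the base are exactly those of free kinds. By $\mathcal E$, they can be grouped into pairs $\xi,\xi'$ of opposite kinds.

\medskip\noindent\textbf{Step 3} (Splices and sinks).
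For each such pair, take a new copy of $H$, called a \emph{splice}. Cut one of its edges whose halves $\zeta,\zeta'$ have the kinds of $\xi,\xi'$ respectively. Join $\xi$ to $\zeta'$, and $\xi'$ to $\zeta$. Delete the loose edges of all splices.

Finally, for each loose port $i$ of a vertex $x$ in the base or in a splice, take a further copy of $H$, called a \emph{sink}. Direct the port to a vertex of that sink whose label has the colour of $(\lambda(x)[i])^*$.

\medskip
The resulting network has size elementary in $|N|+s$, and has no loops or parallel edges. It has three further properties.
\begin{enumerate}
\item[(P1)] Every edge between base vertices is a rigid edge of $\gA$. A non-hub in the core is the label of no vertex other than itself.
\item[(P2)] A connected subgraph with at most $D$ vertices either is a tree disjoint from the base, or consists of a connected subgraph of the base with trees attached.
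\item[(P3)] Every loose edge ends in a sink. The only edge joining a sink to the rest of the network is one incoming loose edge.
\end{enumerate}
Only (P2) needs comment. A path that leaves the base and returns to it must cross a splice from one end of the cut edge to the other. The same is true of a cycle lying neither within the base nor within one copy of $H$. Since $H$ has no short cycles, such a crossing visits more than $D$ vertices.

Let $\gB$ have as its domain the hubs and the vertices, and put $\lambda(c)=c$ for hubs $c$. On $N$ it agrees with $\gA$. Each vertex $x$ has the 1-type of its label. If $c$ is a hub, and an edge leads from port $i$ of $x$ to $x'$, put
\[
\tp^{\gB}(x,c)=\tp^{\gA}(\lambda(x),c),\qquad\tp^{\gB}(x,x')=\tp^{\gA}(\lambda(x),\lambda(x)[i]).
\]
On a rigid edge, the assignments from the two ends agree, because the kinds are opposite. All other pairs receive silent 2-types by Lemma~\ref{lem:silent}.

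Each vertex sends messages of exactly the types sent by its label. By (P1), each hub has the same recipients as in $\gA$. Hence $\gB\models\varphi$. Moreover, a walk of length at most $\ell$ from a hub is the same in $\gB$ as in $\gA$. For it stays within $\cl_\ell(N)$, and all messages sent by core elements have been retained.

\subsection{Checking the dependencies}

Fix a dependency $\PFD_{p,p}[\bar f_1,\dots,\bar f_n]$ in $K$. For a vertex $a$, let $T_a$ be the subgraph traced by the $\bar f_i$-walks from $a$ in $\gB$, each stopped just before its first hub, if it has one.

\begin{lem}\label{lem:frame}
Let $a,b$ be vertices, possibly equal, and let $T=T_a\cup T_b$. Suppose that $a$ and $b$ lie in the same component $T_0$ of the graph obtained from $T$ by deleting its loose edges. Then there is a map $\eta$ from the vertices of $T$ to $A$ such that:
\begin{enumerate}
\item[(i)] $\eta(x)\sqsubseteq_1\lambda(x)$ on $T$, $\eta(x)\equiv_1\lambda(x)$ on $T_0$, and $\eta(x)=\lambda(x)$ on base vertices;
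\item[(ii)] the ends of each edge of $T$ go to distinct elements with the same 2-type;
\item[(iii)] distinct neighbours in $T$ of any vertex have distinct images.
\end{enumerate}
\end{lem}
\begin{proof}
The graph $T$ is connected and has at most $D$ vertices. By (P1) and (P2), each of its loose edges is a bridge. Walks cross loose edges only forwards, so these edges point away from $T_0$. By (P3), the part of $T$ beyond such an edge lies in a sink, and so is a tree. Each edge of that tree is first crossed in the direction away from $T_0$, and therefore has an old port at its nearer end. In particular, all base vertices of $T$ lie in $T_0$.

Take as \emph{roots} the base vertices of $T$ or, if there are none, the vertex $a$. Put $\eta=\lambda$ on the roots. By (P2), the rest of $T$ consists of trees attached to the roots. Working outwards, put $\eta(x')=\eta(x)[i]$ if $x'$ is reached from $x$ at port $i$.

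Let $x$ be at distance $j$ from the roots. By induction on $j$ and the definition of a network, $\eta(x)$ exists, $\eta(x)\sqsubseteq_{D-j}\lambda(x)$, and $\eta(x)\equiv_{D-j}\lambda(x)$ if $x\in T_0$. Since $j<D$, (i) follows. So does (ii), using (P1) for edges between roots.

For (iii), the neighbours of a root $d$ go to elements $\eta(d)[j]$ for distinct ports $j$. So do the outward neighbours of any other vertex $d$. Suppose the inward neighbour $y$ of $d$ goes to $\eta(d)[j]$, where $j$ is an old port if $d\notin T_0$. Then $j$ is the corresponding return port at $\eta(y)$, and by (i) at $\lambda(y)$. So the edge between $y$ and $d$ is rigid and occupies port $j$ of $d$. No outward neighbour uses that port.
\end{proof}

\begin{lem}\label{lem:Kfin}
$\gB\models K$.
\end{lem}
\begin{proof}
Suppose that $a,b$ violate our dependency. Call an index $i$ \emph{settled} if at least one of the two $\bar f_i$-walks meets a hub. Their common endpoint $z_i$ then lies in $\cl_\ell(N)$.

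Suppose $a$ is a vertex, and let $\eta$ be given by Lemma~\ref{lem:frame} for $a,a$ or, if applicable, for $a,b$. By (i) and (ii), the $\bar f_i$-walk from $\eta(a)$ in $\gA$ is the image of the walk from $a$ until the latter meets a hub. From that hub onwards, the two coincide. If $i$ is settled but the walk from $a$ meets no hub, then $z_i$ is a base vertex with $\eta(z_i)=z_i$. In either case,
\begin{equation}\label{eq:settled}
\eta(a)\cdot\bar f_i=z_i\quad\text{in $\gA$, for every settled $i$.}
\end{equation}
The same holds for $b$. There are three cases.

\medskip\noindent\emph{Case 1: every index is settled.}
If $a$ is a vertex, take $\eta$ for $a,a$. The element $\eta(a)$ satisfies $p$, and the dependency is symmetric. So~\eqref{eq:settled} gives $\eta(a)\in\cl_{\ell+1}(N)$. Core elements are named in their extended stars, so $\lambda(a)=\eta(a)$, and then $a=\eta(a)$ by (P1). Thus, whether $a$ is a vertex or a hub, it is an element of $\gA$ with $a\cdot\bar f_i=z_i$ there for all $i$. The same is true of $b$. Hence $a,b$ violate the dependency in $\gA$, a contradiction.

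\medskip
In the remaining cases, some index $i$ is unsettled. Then $a$ and $b$ are vertices, $T=T_a\cup T_b$ is connected, and its loose edges are bridges by (P1) and (P2).

\medskip\noindent\emph{Case 2: no loose edge of $T$ separates $a$ from $b$.}
Take $\eta$ for $a,b$. The elements $\eta(a)$ and $\eta(b)$ agree on the settled words by~\eqref{eq:settled}. They agree on the other words because those walks lie wholly in $T$. Hence $\eta(a)=\eta(b)$. The two $\bar f_i$-walks move at some step from distinct vertices $u,v$ to a common vertex $d$, and $\eta(u)=\eta(v)$. This contradicts Lemma~\ref{lem:frame}(ii) if $d\in\{u,v\}$, and Lemma~\ref{lem:frame}(iii) otherwise.

\medskip\noindent\emph{Case 3: some loose edge of $T$ separates $a$ from $b$.}
One of the two $\bar f_i$-walks, say that from $a$, crosses such an edge. Let the first that it crosses be $e$, leading from $u$ to $y$. The walk has crossed no earlier loose edge, for it would then be confined beyond a bridge having both $a$ and $b$ on its near side. So $u$ is joined to $a$ by rigid edges of $T_a$.

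No walk can cross $e$ backwards. Hence, for every unsettled index, the walk from $b$ stays on its own side of $e$, and so the walk from $a$ passes through $y$. Take $\eta$ for $a,a$, and put $X=N\cup\{\eta(y)\}$. With~\eqref{eq:settled}, we see that all the values $\eta(a)\cdot\bar f_j$ lie in $\cl_\ell(X)$. Using symmetry again, $\eta(a)\in\cl_{\ell+1}(X)$, and so $\eta(u)\in\cl_{2\ell+1}(X)$. But $\eta(u)$ has the extended star of $\lambda(u)$, so the edge from $\eta(u)$ to $\eta(y)$ in $\gA$ is loose. This contradicts~\eqref{eq:loose}.
\end{proof}

Since $|N|$ is Ackermannian in $s$, so is the size of $\gB$. We have proved:

\begin{thm}\label{thm:sym}
A finitely satisfiable $\CDK$-sentence whose dependencies are all symmetric has a model of Ackermannian size. The finite satisfiability problem for such sentences is therefore in \Ack.
\end{thm}

\section{Complexity of $\CDK$: the Lower Bound}\label{sec:lower}

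It remains to show that Theorem~\ref{thm:upper} is optimal. In this section, key predicates may have fixed points. An \emph{exclusion} is a condition of the form
\[
\text{no $a\in p$ and $b\in q$ satisfy both}\quad a\cdot\bar u=b\cdot\bar u'\quad\text{and}\quad a\cdot\bar v=b\cdot\bar v',
\]
for arbitrary words $\bar u,\bar u',\bar v,\bar v'$ of key predicates.

\begin{lem}\label{lem:merge}
Given a finite set $X$ of exclusions and binary dependencies, and a $\GC$-sentence $\psi$, one can compute in polynomial time a binary dependency $\kappa$, depending only on $X$, and a $\GC$-sentence $\psi'$, such that $\Nom\wedge\psi\wedge X$ is (finitely) satisfiable if and only if $\Nom\wedge\psi'\wedge\kappa$ is.
\end{lem}
\begin{proof}
We associate \emph{probes} with the members of $X$. A dependency $\PFD_{p,q}[\bar u,\bar v]$ has the one probe $(p,q,\bar u,\bar v)$. An exclusion has the two probes $(p,\emptyset,\bar u,\bar v)$ and $(\emptyset,q,\bar u',\bar v')$. List all probes as $(p_j,q_j,\bar u_j,\bar v_j)$, and let $\tau(j)\in X$ be the constraint to which the $j$th belongs.

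The sentence $\psi'$ partitions the domain into a set $\mathit{Old}$, a set $\mathit{In}_j$ for each probe, and a set $\mathit{Out}_\tau$ for each $\tau\in X$. It states the following.
\begin{itemize}
\item $o\subseteq\mathit{Old}$, and $\psi$ holds relativized to $\mathit{Old}$. The original key predicates map $\mathit{Old}$ into itself, and fix all other elements.
\item The new key predicate $\mathsf{in}_j$ maps $\mathit{In}_j$ bijectively to $\mathit{Old}$, and $\mathsf{out}_\tau$ maps $\mathit{Old}$ bijectively to $\mathit{Out}_\tau$. Each fixes all other elements.
\item $P$ consists of the elements $x\in\mathit{In}_j$, for any $j$, with $x\cdot\mathsf{in}_j\in p_j$. Likewise for $Q$ and the $q_j$.
\end{itemize}
Let $\bar U$ be the concatenation over all $j$ of the words $\mathsf{in}_j\,\bar u_j\,\mathsf{out}_{\tau(j)}$. Define $\bar V$ likewise, and put $\kappa=\PFD_{P,Q}[\bar U,\bar V]$.

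An element $x\in\mathit{In}_j$ is moved only by the $j$th factor. Thus $x\cdot\bar U$ is the copy in $\mathit{Out}_{\tau(j)}$ of $(x\cdot\mathsf{in}_j)\cdot\bar u_j$, and similarly for $\bar V$. So, in a model of $\psi'$, $\kappa$ holds exactly when $X$ holds on $\mathit{Old}$. Any model of $\Nom\wedge\psi\wedge X$ extends to a model of $\Nom\wedge\psi'$ by adding finitely many copies of its domain.
\end{proof}

Applying this to Theorem~\ref{thm:undec}, we obtain:

\begin{cor}
There is a fixed binary dependency $\kappa$ such that, with fixed points allowed, finite satisfiability is undecidable for sentences $\Nom\wedge\psi\wedge\kappa$ with $\psi$ in $\GC$.
\end{cor}

In infinite models the pigeonhole argument of Lemma~\ref{lem:row} fails. We shall force a large finite tree instead. For $k\geq3$, let $\mathcal T_k$ be the ordered tree whose root is on level 0, whose leaves are all on level $k$, and whose inner nodes, listed in preorder as $t_0,\dots,t_J$, are such that $t_j$ has $j+1$ children.

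\begin{lem}\label{lem:size}
If $k=d+3$, then $J\geq F_d(d)$.
\end{lem}
\begin{proof}
Let $\chi_0(n)=n+1$ and $\chi_{i+1}(n)=\chi_i^{\,n}(n+1)$. By induction on $i$, a node on level $k-1-i$ with $n$ children has $\chi_i(n)-n$ inner nodes in its subtree. In particular, the tree is finite. A second induction gives $\chi_i(n+1)\geq F_i(n)+1$. Since $F_d(1)\geq d+2$, we have
\[
J+1=\chi_{k-1}(1)-1=\chi_{d+1}(2)-1\geq F_{d+1}(1)=F_d(F_d(1))>F_d(d).\qedhere
\]
\end{proof}

We describe $\mathcal T_k$ using disjoint unary predicates $L_0,\dots,L_k$ for the levels, with $L_0=o$, and unary predicates $\mathit{First}$, $\mathit{Last}$, $B$ and $B'$. Elements of the $L_i$ are now called \emph{nodes}, and are \emph{inner} if $i<k$. The key predicate $\pa$ maps each $L_{i+1}$ into $L_i$, and fixes the root. The \emph{children} of $x$ are the non-root nodes that $\pa$ maps to $x$. A node $a$ is \emph{final} if it is on level $k-1$ and $a\cdot\pa^i\in\mathit{Last}$ for all $i\leq k-2$. An \emph{original} is a child of a non-final node, and a \emph{copy} is a node not in $\mathit{First}$.

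In the intended model, $\nx$ takes $t_j$ to $t_{j+1}$, and $\sib$ takes a node to its next sibling. The function $\cp$ takes the $i$th child of $t_j$ to the $(i+1)$th child of $t_{j+1}$, and $\pc$ is its inverse. The set $B$ consists of the ordered pairs of distinct siblings, with projections $f$ and $g$. The set $B'$ consists of those pairs whose second member is a first child. Finally, $\bc$ applies $\cp$ to both members of a pair.

We express equalities between nodes by exclusions. For $a$ ranging over a definable class, the \emph{test} $a\cdot\bar u\doteq a\cdot\bar v$ consists of the $\GC$-statement that the two values are nodes on the same level, together with exclusions saying, for each $i<k$, that
\[
\text{no such $a$, and no $d\in B$, satisfy}\quad\{a\cdot\bar u\,\pa^i,\ a\cdot\bar v\,\pa^i\}=\{d\cdot f,\ d\cdot g\}.
\]
In the intended model, a test holds if its two values are always the same node. For the converse, in an arbitrary model, call a node \emph{separated} if any two of its children are $d\cdot f$ and $d\cdot g$, in some order, for some $d\in B$. Call a node \emph{secure} if all its proper ancestors are separated.

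\begin{lem}\label{lem:test}
If a test holds, and one of its two values at $a$ is secure, then those values are equal.
\end{lem}
\begin{proof}
There is only one root. So, if the values differ, then for some $i<k$ their images under $\pa^i$ are distinct children of one node. That node is separated, contradicting the exclusions.
\end{proof}

Let $\Theta_k$ consist of $\Nom$, the above conditions on the levels and on $\pa$, and the following statements. Apart from the exclusions in the tests, these statements are all in $\GC$.
\begin{enumerate}
\item[(T1)] The root is in $\mathit{First}$, and every inner node has exactly one child in $\mathit{First}$. Children of the root are in both $\mathit{First}$ and $\mathit{Last}$. No other child is in both.
\item[(T2)] $\nx$ maps the non-final inner nodes injectively to inner nodes.
\item[(T3)] If $a$ is on a level less than $k-1$, then $a\cdot\nx$ is on the next level and in $\mathit{First}$, and $a\cdot\nx\,\pa\doteq a$. If $a$ is a non-final node on level $k-1$, and $i$ is least with $a\cdot\pa^i\notin\mathit{Last}$, then $a\cdot\nx\doteq a\cdot\pa^i\,\sib$.
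\item[(T4)] $\cp$ is a bijection from originals to copies, with inverse $\pc$. For each original $a$, we have $a\cdot\cp\in\mathit{Last}$ if and only if $a\in\mathit{Last}$, and $a\cdot\cp\,\pa\doteq a\cdot\pa\,\nx$.
\item[(T5)] Let $a$ be a non-root node not in $\mathit{Last}$. Then $a\cdot\sib$ is a copy. If $a\in\mathit{First}$, then $a\cdot\sib\,\pc\in\mathit{First}$ and $a\cdot\sib\,\pa\doteq a\cdot\pa$. Otherwise, $a\cdot\sib\,\pc\doteq a\cdot\pc\,\sib$.
\item[(T6)] $B'\subseteq B$, and every copy is $d\cdot f$ for some $d\in B'$. For $d\in B'$, the element $d\cdot g$ is in $\mathit{First}$ and on the level of $d\cdot f$, and $d\cdot g\,\pa\doteq d\cdot f\,\pa$.
\item[(T7)] If $d\in B$ and $d\cdot f$ is an original, then $d\cdot\bc\in B$, the elements $d\cdot\bc\,f$ and $d\cdot\bc\,g$ are copies, $d\cdot\bc\,f\,\pc\doteq d\cdot f$, and $d\cdot\bc\,g\,\pc\doteq d\cdot g$.
\end{enumerate}
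The intended model satisfies $\Theta_k$, however its functions are extended to total ones.

\begin{lem}\label{lem:tree}
Every model of $\Theta_k$ contains distinct secure inner nodes $x_0,\dots,x_J$ such that $x_0$ is the root and, for $j<J$, the node $x_j$ is not final and $x_j\cdot\nx=x_{j+1}$.
\end{lem}
\begin{proof}
Let $\mathcal T^j$ consist of the root of $\mathcal T_k$ and the children of $t_0,\dots,t_j$. By induction on $j$, we construct an injection $\theta$ from $\mathcal T^j$ to the nodes of the model. It respects levels and $\pa$ and, on non-root nodes, $\mathit{First}$, $\mathit{Last}$ and next siblings. Writing $x_i=\theta(t_i)$, we also require, for $i\leq j$, that $\theta$ map the children of $t_i$ \emph{onto} those of $x_i$, and that $x_i$ be separated. It follows that all nodes in the image of $\theta$ are secure. For $j=0$, (T1) suffices.

Suppose $\theta$ is defined on $\mathcal T^j$, where $j<J$. This tree contains $t_{j+1}$, so $x_{j+1}$ is already defined and secure. The node $x_j$ is not final, because $t_j$ is not. In what follows, every test used has one value in $\theta(\mathcal T^j)$, and so yields an equality by Lemma~\ref{lem:test}.

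By (T3), $x_j\cdot\nx=x_{j+1}$. By (T4), $\cp$ takes the children of $x_j$ to children of $x_{j+1}$ outside $\mathit{First}$. Conversely, any such child is $a\cdot\cp$ for an original $a$. Then $a\cdot\pa\,\nx=x_{j+1}$ by (T4), and so $a\cdot\pa=x_j$ by (T2). Thus $\cp$ is a bijection between these two sets of children.

Extend $\theta$ by sending the first child of $t_{j+1}$ to the child of $x_{j+1}$ in $\mathit{First}$. If $t$ is the $i$th child of $t_j$, send the $(i+1)$th child of $t_{j+1}$ to $\theta(t)\cdot\cp$. This respects $\mathit{Last}$ by (T1) and (T4), and next siblings by (T5).

It remains to show that $x_{j+1}$ is separated. For two children of which one is in $\mathit{First}$, (T6) gives the required element of $B$. Any other two children are the images under $\cp$ of two children of $x_j$. Those are $d\cdot f$ and $d\cdot g$ for some $d\in B$, and by (T7), $d\cdot\bc$ is as required.
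\end{proof}

\begin{thm}\label{thm:lower}
The satisfiability problem for $\CDK$ is \Ack-complete. Hardness holds, with fixed points allowed, for sentences $\Nom\wedge\psi\wedge\kappa$, where $\psi$ is in $\GC$ and $\kappa$ is a single binary dependency.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $\mathcal M$ be a deterministic counter machine whose counters never exceed $F_\omega(|\mathcal M|)$, and put $k=|\mathcal M|+4$. By Lemma~\ref{lem:size}, the counters never exceed $J$.

Extend $\Theta_k$ with a class of \emph{configurations}, closed under a key predicate $\st$. Each configuration carries exactly one state of $\mathcal M$, which is not the halting state. Each counter is represented by a key predicate $c$, and counts as zero at $a$ if $a\cdot c$ satisfies $o$. Some configuration has the initial state, with all counters zero. The state and zero tests at a configuration $a$ determine an instruction, and we require $a\cdot\st$ to carry the resulting state. For each counter $c$, we also require:
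\begin{itemize}
\item $a\cdot\st\,c\doteq a\cdot c$, if the instruction leaves $c$ unchanged;
\item $a\cdot\st\,c\doteq a\cdot c\,\nx$, if it increments $c$;
\item that $a\cdot\st\,c$ be a non-final inner node, and $a\cdot\st\,c\,\nx\doteq a\cdot c$, if it decrements $c$.
\end{itemize}

If $\mathcal M$ does not halt, add its reachable configurations to the intended model of $\Theta_k$, representing the number $j$ by $t_j$. All these requirements are then met. Conversely, take any model, and represent $j$ by the node $x_j$ of Lemma~\ref{lem:tree}. By Lemma~\ref{lem:test} and (T2), the iterates of $\st$ from the initial configuration represent the successive configurations of $\mathcal M$. So $\mathcal M$ does not halt.

Lemma~\ref{lem:merge} now replaces the exclusions by one binary dependency. Since \Ack{} is closed under complement, the theorem follows.
\end{proof}

\end{document}
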